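\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\indep}{\mathrel{\perp\mspace{-10mu}\perp}}
\newcommand{\GIN}{\mathrm{GIN}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\An}{An}

\title{Multi-Way Independent Noise Conditions for Estimating\\ Latent Variable Causal Graphs without Pure Children}
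\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Generalized Independent Noise (GIN) condition reveals causal structure among latent variables by making a linear combination of some observed variables independent of others. Its original guarantee requires an acyclic measurement model with $2k$ pure children for each group of $k$ latent variables. We study a $d$-way condition, $\GIN_d$, in which $d$ sets of observed variables are all transformed. We give its exact graphical criterion in linear models with arbitrary latent structure, cycles, and any mixture of Gaussian and non-Gaussian noise. With non-Gaussian noise, we show that the $\GIN_d$ relations determine the entire mixing matrix, and hence the distributional equivalence class of the graph, when every set of $k$ latent variables has at least $\lfloor k/(d-1)\rfloor+2$ children outside the set. These children may be latent or observed and need not be pure. This is the weakest sufficient condition that is preserved by adding edges. Under the same condition, a linear-algebraic algorithm recovers the mixing matrix, for generic noise cumulants, from moments of order at most $d+\lceil(\sqrt{8d+1}-1)/2\rceil$. We prove that this order is optimal for every $d$. In particular, moments of order five suffice for a class that strictly contains the original GIN model.
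\end{abstract}

\section{Introduction}

In many applications the variables of causal interest are hidden, and only their effects are recorded. Rank constraints on the covariance matrix can locate such variables \citep{silva,sullivant}, but they leave many causal directions open. Non-Gaussianity supplies further constraints, such as the independent noise condition \citep{shimizu} and the Triad condition \citep{triad}. \citet{xie20} unified these in the GIN condition. Their main theorem characterizes GIN in the Linear Non-Gaussian Latent variable Model (LiNGLaM), an acyclic model in which observed variables have no children and each group of $k$ latent variables has $2k$ pure observed children. From it they recover the clusters of observed variables and the causal order of the latent groups.

Later work has followed two lines. The first keeps independence tests. \citet{xie24} extended the graphical criterion to all acyclic non-Gaussian models, and \citet{dai22} characterized the more flexible Transformed Independent Noise (TIN) condition by a vertex cut. Both conditions transform only one of the two sets being tested. The resulting identification theorems, like that of \citet{jin}, rely on pure children or dedicated measurements.

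The second line starts from the mixing matrix, which maps noise terms to observed variables. \citet{adams} determined when it identifies an acyclic graph uniquely. \citet{dai26} characterized distributional equivalence with arbitrary latent variables and cycles. Their algorithm obtains the mixing matrix by overcomplete independent component analysis (ICA), whose general identifiability theorem uses the full distribution \citep{eriksson}. Cumulant methods avoid this step for factor models \citep{bonhomme} and for acyclic graphs \citep{schkoda,caihara}. In the latter methods, the moment order grows with the number of confounders of a pair of observed variables.

This leaves two questions. When do independent noise conditions determine as much as overcomplete ICA does? How many moments are then needed? We answer both in terms of one count, the number of children that a set of latent variables has outside itself.

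We make three contributions. 1) We give a graphical criterion for $\GIN_d$ that allows cycles and Gaussian noise terms (Theorem~\ref{thm:graph}). Criteria for GIN and TIN, and the trek separation theorem, are special cases. 2) We find the weakest condition, among those preserved by adding edges, under which $\GIN_d$ determines the mixing matrix (Theorem~\ref{thm:complete}). Every irreducible graph satisfies it for some $d$, and every LiNGLaM satisfies it for $d=3$. 3) We give an algorithm that is polynomial for fixed $d$ and prove that it uses the smallest possible moment order (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

\section{Problem Definition}

Let $G$ be a directed graph, possibly cyclic but without self-loops, on $\V=\X\cup\bL$. The $m$ variables in $\X$ are observed and those in $\bL$ are latent. We assume $\V=B\V+\varepsilon$, where $B_{vu}=0$ unless $u\to v$, the matrix $I-B$ is invertible, and the noise terms $\varepsilon_v$ are independent and non-constant. Then
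\[
\X=A\varepsilon=\sum_{v\in\V}a_v\varepsilon_v ,
\]
where the \emph{mixing matrix} $A$, with columns $a_v\in\R^m$, consists of the observed rows of $(I-B)^{-1}$. Let $\N$ be the set of variables with non-Gaussian noise. The model is \emph{non-Gaussian} if $\N=\V$.

For $P\subseteq\V$ and $\Y\subseteq\X$, let $\rho(P,\Y)$ be the smallest size of a vertex set that meets every directed path from $P$ to $\Y$. Paths may have length zero, and the set may contain their endpoints. We write $\An(\Z)$ for the ancestors of $\Z$, including $\Z$. For $T\subseteq\bL$, let $\partial T$ be the set of variables outside $T$ that have a parent in $T$.

\begin{definition}[$d$-expanding model]
For an integer $d\ge2$, the model is $d$-expanding if the following hold.
\begin{itemize}
\item[A1.] \textup{[Non-Gaussianity]} $\N=\V$.
\item[A2.] \textup{[Rank Faithfulness]} $\rank A_{\Y,P}=\rho(P,\Y)$ for all $\Y\subseteq\X$ and $P\subseteq\V$.
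\item[A3.] \textup{[Expansion]} $|T|<(d-1)(|\partial T|-1)$ for every nonempty $T\subseteq\bL$.
\end{itemize}
\end{definition}

On any graph, A2 holds for almost all coefficients \citep[see][Lemma 2]{dai26}. Assumption A3 says that $|\partial T|\ge\lfloor |T|/(d-1)\rfloor+2$. Unlike purity, it never requires an edge to be absent. It holds for some $d$ exactly when $|\partial T|\ge2$ for all nonempty $T$. This is the criterion of \citet[Proposition 1]{dai26} for \emph{irreducibility}, meaning that no graph with fewer latent variables generates the same observed distributions.

If $|\partial T|\ge|T|+1$ for all nonempty $T$, then A3 holds with $d=3$. This covers every acyclic graph in which each latent set $T$ has at least $2|T|$ children, because the earliest member of $T$ is not among those children. In particular it covers the LiNGLaM, where each $T$ has at least $2|T|$ observed children.

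Our goal is to recover the \emph{column directions} of $A$, that is, the lines spanned by its nonzero columns. Two irreducible graphs generate the same observed distributions if and only if their numbers $\rho(P,\Y)$ agree after a relabeling of the vertices in the first argument \citep[Lemma 3]{dai26}. So for a $d$-expanding model, the column directions determine the number of latent variables and the distributional equivalence class of $G$.

\section{The Multi-Way GIN Condition and Its Implications}

We first recall the one-sided conditions, then define $\GIN_d$ and characterize it algebraically, and finally give its graphical implications. Proofs are in the Supplementary Material.

\subsection{One-Sided Independent Noise Conditions}

A pair $(\Z,\Y)$ satisfies GIN if $\omega\T\mathrm{Cov}(\Y,\Z)=0$ has a nonzero solution and every solution gives $\omega\T\Y\indep\Z$. This is the definition of \citet{xie20}, with the quantifier made explicit by \citet{dai22}. TIN considers the whole subspace $\{\omega:\omega\T\Y\indep\Z\}$. In both conditions $\Z$ is left untransformed, which loses information.

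\begin{example}\label{ex:two}
Let $X_i=\alpha_iL_1+\beta_iL_2+\varepsilon_i$ for $i=1,\dots,4$, with generic coefficients and independent non-Gaussian $L_1,L_2,\varepsilon_1,\dots,\varepsilon_4$. A combination that is independent of some $X_i$ must cancel both $L_1$ and $L_2$. One-sided relations therefore depend only on $\spn(\alpha,\beta)$. In contrast, the relation
\[
\alpha_2X_1-\alpha_1X_2\ \indep\ \beta_4X_3-\beta_3X_4
\]
cancels a different latent variable on each side and constrains $\alpha$ and $\beta$ separately.
\end{example}

\subsection{Multi-Way Independent Noise Condition}

Let $U_1,\dots,U_d$ be random vectors with joint characteristic function $\varphi(t)$, where $t=(t_1,\dots,t_d)$. For $I\subseteq\{1,\dots,d\}$, let $t_I$ be $t$ with the blocks outside $I$ set to zero. We say that $U_1,\dots,U_d$ have \emph{no $d$-way interaction} if
\begin{equation}\label{eq:int}
\prod_{|I|\text{ even}}\varphi(t_I)=\prod_{|I|\text{ odd}}\varphi(t_I)\qquad\text{for all }t.
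\end{equation}
For $d=2$ this is independence. In general, each side is the characteristic function of a sum of independent copies of $(U_1,\dots,U_d)$ with some blocks set to zero. Thus \eqref{eq:int} is a two-sample hypothesis, and it requires no moments.

\begin{definition}[$\GIN_d$ condition]
Let $\Y_1,\dots,\Y_d\subseteq\X$, not necessarily disjoint, and let $1\le q_j\le|\Y_j|$. The tuple $(\Y_1,\dots,\Y_d)$ satisfies $\GIN_d$ with dimensions $(q_1,\dots,q_d)$ if there are matrices $\Omega_j\in\R^{|\Y_j|\times q_j}$ of rank $q_j$ such that $\Omega_1\T\Y_1,\dots,\Omega_d\T\Y_d$ have no $d$-way interaction.
\end{definition}

This weakening of independence goes back to \citet{kagan}, who extended the Darmois--Skitovich theorem to several linear forms. The next theorem is the version of that extension that we need.

\begin{theorem}\label{thm:alg}
Let $d\ge2$ and let $\Omega_1,\dots,\Omega_d$ be matrices with $m$ rows. Then $\Omega_1\T\X,\dots,\Omega_d\T\X$ have no $d$-way interaction if and only if
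\begin{itemize}
\item[1)] for each $v\in\N$ there is a $j$ with $\Omega_j\T a_v=0$, and
\item[2)] in the case $d=2$, $\ \sum_{v\notin\N}\mathrm{Var}(\varepsilon_v)\,\Omega_1\T a_va_v\T\Omega_2=0$.
\end{itemize}
\end{theorem}

\begin{example}\label{ex:three}
Let $X_1=L+\varepsilon_1$ and $X_2=\lambda L+\varepsilon_2$, with $\lambda\neq0$ and non-Gaussian noise. No two nonzero combinations of $X_1$ and $X_2$ are independent. However, $X_1$, $X_2$ and $X_2-sX_1$ have no 3-way interaction exactly when $s=\lambda$.
\end{example}

\subsection{Graphical Criteria and Identifiability}

The following theorem reads $\GIN_d$ off the graph. Parts of a partition may be empty.

\begin{theorem}\label{thm:graph}
Let $G$ and $\N$ be arbitrary, and assume A2. If $d=2$, assume also that the variances of the Gaussian noise terms lie outside a null set that depends on $A$. Then $(\Y_1,\dots,\Y_d)$ satisfies $\GIN_d$ with dimensions $(q_1,\dots,q_d)$ if and only if there is a partition $\V=P_1\cup\dots\cup P_d$ such that
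\begin{itemize}
\item[1)] $\rho(P_j\cap\N,\Y_j)\le|\Y_j|-q_j$ for every $j$, and
\item[2)] in the case $d=2$, $\ \rho(P_1,\Y_1)+\rho(P_2,\Y_2)\le|\Y_1|+|\Y_2|-q_1-q_2$.
\end{itemize}
\end{theorem}

In a non-Gaussian model, 2) follows from 1). The criterion then asks for sets $S_j$ with $|S_j|\le|\Y_j|-q_j$ such that every variable is cut off from some $\Y_j$ by $S_j$. This is the multi-trek separation of \citet{robeva}. They showed that, for $d\ge3$, separation by small sets is sufficient but not necessary for a cumulant determinant to vanish. For $\GIN_d$, separation is both necessary and sufficient.

To specialize to the one-sided conditions, define for $M\subseteq\V$
\[
\tau_M(\Y,\Z)=\min\bigl\{\rho(P,\Y)+\rho(\V\setminus P,\Z)\ :\ M\cap\An(\Z)\subseteq P\subseteq\V\bigr\}.
\]

\begin{corollary}\label{cor:gin}
Under the assumptions of Theorem~\ref{thm:graph} for $d=2$, and for nonempty $\Y,\Z\subseteq\X$,
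\[
\dim\{\omega:\omega\T\Y\indep\Z\}=|\Y|-\tau_{\N}(\Y,\Z).
\]
If all noise variances are finite and generic, then $(\Z,\Y)$ satisfies GIN if and only if
\[
\tau_{\N}(\Y,\Z)=\tau_{\emptyset}(\Y,\Z)<|\Y|.
\]
\end{corollary}

The second statement extends Theorem 2 of \citet{xie20}, and its generalization by \citet{xie24}, to cyclic graphs and partly Gaussian noise. It also needs no side condition on covariance ranks. The first statement gives the TIN criterion when $\N=\V$, since $\tau_\V(\Y,\Z)=\rho(\An(\Z),\Y)$. When $\N=\emptyset$, it gives the trek separation theorem of \citet{sullivant}.

We now ask what these relations determine when taken together. Let $\mathcal I_d$ be the set of tuples $(\omega_1,\dots,\omega_d)$ of vectors in $\R^m$ for which $\omega_1\T\X,\dots,\omega_d\T\X$ have no $d$-way interaction. A non-Gaussian model is \emph{identified by $\GIN_d$} if its columns are nonzero and pairwise non-parallel, and every non-Gaussian model on $\X$ with the same $\mathcal I_d$ has the same column directions. The competing model may have any graph and any number of latent variables, and it need not be faithful.

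\begin{theorem}\label{thm:complete}
For every directed graph $G$ and every $d\ge2$, the following are equivalent.
\begin{itemize}
\item[(A)] $G$ satisfies A3.
\item[(B)] Every rank-faithful non-Gaussian model on $G$, or on a graph obtained from $G$ by adding edges, is identified by $\GIN_d$.
\end{itemize}
\end{theorem}

Thus every sufficient graphical condition that is preserved by adding edges implies A3. For $d=2$, the theorem says that ordinary independence relations determine the mixing matrix once every $k$ latent variables have $k+2$ outside children.

The link between the graph and the algebra is the following inequality. Write $r(S)=\dim\spn\{a_v:v\in S\}$.

\begin{lemma}\label{lem:rank}
Under A2 and A3, the columns of $A$ are nonzero and
\begin{equation}\label{eq:star}
|S|\le d\,(r(S)-1)\qquad\text{for all }S\subseteq\V\text{ with }|S|\ge2 .
\end{equation}
In particular, the columns are pairwise non-parallel.
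\end{lemma}

Given \eqref{eq:star}, we cover the columns by hyperplanes using matroid partition. This covering argument is due to \citet{eisenbud}, who used it for finite sets in projective space.

\section{Algorithm for Estimating the Mixing Matrix}

Searching through $\mathcal I_d$ is a nonlinear problem, but it can be linearized. Put
\[
W_k=\spn\{a_v^{\otimes k}:v\in\V\}.
\]
By Theorem~\ref{thm:alg}, in a non-Gaussian model a tuple lies in $\mathcal I_d$ exactly when $\omega_1\otimes\dots\otimes\omega_d$ is orthogonal to $W_d$. So this one subspace encodes all the $\GIN_d$ relations. Algorithm~\ref{alg} first computes $W_d$ (Step 1) and then extracts the columns (Step 2). Let $J$ be the least positive integer with $J(J+1)/2\ge d$, and set
\[
K(d)=d+J=d+\Bigl\lceil\tfrac{\sqrt{8d+1}-1}{2}\Bigr\rceil .
\]

\begin{algorithm}[htb]
\caption{Recovering the Mixing Matrix}\label{alg}
\textbf{Input:} $d$, and the cumulant tensors $C_{d+1},\dots,C_{K(d)}$ of $\X$\\
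\textbf{Output:} the column directions of $A$
\begin{algorithmic}[1]
\STATE Let $W$ be the span of the tensors obtained by fixing $j$ indices of $C_{d+j}$, for $j=1,\dots,J$.
\STATE Let $W'$ be the space of symmetric tensors in $\R^m\otimes W$.
\STATE Draw independent standard Gaussian vectors $\xi,\eta\in\R^m$. Let $M_\xi,M_\eta:W'\to W$ contract the first index with $\xi$ and $\eta$, respectively.
\STATE Compute the eigenvectors of $M_\xi^{-1}M_\eta$. Write each as a multiple of $a^{\otimes(d+1)}$ and return the lines $\R a$.
\end{algorithmic}
\end{algorithm}

\subsection{Step 1: Finding the Independent Noise Relations}

Let $\kappa_{v,k}$ be the $k$th cumulant of $\varepsilon_v$, so that $C_k=\sum_v\kappa_{v,k}a_v^{\otimes k}$. Pooling slices from several orders is an idea that \citet{schkoda} used for two observed variables. The new point is that $J$ orders suffice for every $d$-expanding model, whatever its size.

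\begin{proposition}\label{prop:span}
Consider a $d$-expanding model.
\begin{itemize}
\item[1.] Suppose the noise moments of order $K(d)$ are finite, and the cumulants $(\kappa_{v,d+j})_{v\in\V,\,1\le j\le J}$ lie outside a proper algebraic set that depends on $A$. Then Line 1 gives $W=W_d$.
\item[2.] Suppose only that the noise moments of order $d$ are finite. Then $W_d$ is spanned by the real and imaginary parts of $\nabla^d\log\mathbb E[e^{\mathrm i t\T\X}]$, as $t$ ranges over any sufficiently small ball about $0$.
\end{itemize}
\end{proposition}

Statement 2 can replace Line 1 when the cumulants are not generic, for example when the noise is symmetric. Such derivatives were used for source separation by \citet{yeredor}.

\subsection{Step 2: Recovering the Columns}

The next proposition shows that $W_{d+1}$ can be computed from $W_d$ without further data. The columns then follow by simultaneous diagonalization \citep{leurgans}.

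\begin{proposition}\label{prop:prolong}
Under A2 and A3, the tensors $a_v^{\otimes d}$ are linearly independent, and $W_{d+1}$ is the space of symmetric tensors in $\R^m\otimes W_d$.
\end{proposition}

For $d=2$, this is closely related to a theorem of \citet{green} on the quadrics through a finite set of points. We give a direct proof for all $d$.

\begin{theorem}\label{thm:upper}
In a $d$-expanding model whose noise satisfies the assumptions of Statement 1 of Proposition~\ref{prop:span}, Algorithm~\ref{alg} returns the column directions of $A$ with probability one. It uses moments of order at most $K(d)$, $m^{O(d)}$ arithmetic operations, and one eigendecomposition of a $|\V|\times|\V|$ matrix.
\end{theorem}

No method has the same guarantee with fewer moments.

\begin{theorem}\label{thm:lower}
For every $d\ge2$ there is a graph satisfying A3 with the following property. For every measurable function of the moments of $\X$ of order less than $K(d)$, there are rank-faithful coefficients at which the function fails to return the column directions for almost all values of the noise cumulants.
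\end{theorem}

Inequality \eqref{eq:star} is the uniqueness condition of \citet{lovitz} for a symmetric tensor of order $2d$, and \citet{sivan} recently gave a polynomial-time decomposition under that condition. Combined with Lemma~\ref{lem:rank}, those results recover $A$ from $C_{2d}$ when all $\kappa_{v,2d}\ne0$. The optimal order $K(d)=d+\sqrt{2d}+O(1)$ equals $2d$ for $d=2$ and is smaller for every $d\ge3$.

\section{Consequences for Measurement Models}

Suppose the latent variables are divided into groups, and all members of a group are parents of a set of observed variables assigned to that group. These sets are disjoint, and any further edges are allowed. If each group of size $k$ is assigned $c$ children with $k<(d-1)(c-1)$, then summing over the groups that meet $T$ gives A3. Table~\ref{tab} lists the resulting guarantees.

\begin{table}[htb]
\centering\small
\begin{tabular}{lllll}
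\toprule
 & Children per group & Further edges & Uses & Recovers\\
\midrule
\citet{xie20} & $2k$, pure & acyclic, among latents & independence & clusters, group order\\
$d=2$ & $k+2$ & arbitrary & independence, or order 4 & mixing matrix\\
$d=3$ & $\lfloor k/2\rfloor+2$ & arbitrary & $\GIN_3$, or order 5 & mixing matrix\\
any $d$ & $\lfloor k/(d-1)\rfloor+2$ & arbitrary & $\GIN_d$, or order $K(d)$ & mixing matrix\\
\bottomrule
\end{tabular}
\caption{Requirements for groups of $k$ latent variables. ``Order'' in the fourth column is the highest moment order.}\label{tab}
\end{table}

For example, take a complete acyclic graph on $n$ latent variables, each with two pure children. A child of the last latent variable and a child of the one before it have $n-1$ confounders. The pairwise test of \citet{schkoda} needs moments of order greater than $n$ for this pair, whereas Algorithm~\ref{alg} needs order five for every $n$.

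For the LiNGLaM we can also describe what ordinary independence reveals. Let
\[
\mathcal Z_d=\Bigl\{x\in\R^m:\ \prod_{j=1}^d\omega_j\T x=0\ \text{ for all }(\omega_1,\dots,\omega_d)\in\mathcal I_d\Bigr\}
\]
be the set of candidate columns that no $\GIN_d$ relation excludes.

\begin{proposition}\label{prop:linglam}
In a rank-faithful LiNGLaM, $\mathcal Z_2$ is the union of the column directions and of the coordinate planes $\spn(e_i,e_j)$ for which some latent variable has $X_i$ and $X_j$ as its only children.
\end{proposition}

So the only ambiguity left in $\mathcal Z_2$ is that of Example~\ref{ex:three}, and $\GIN_3$ removes it.

\section{Discussion and Further Work}

Algorithm~\ref{alg} uses only cumulants of order at least three, and \eqref{eq:star} passes to subsets of $\V$. If some noise terms are Gaussian, the same proof therefore recovers the columns indexed by $\N$. This covers Gaussian measurement errors.

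The two optimality results concern classes of models. A particular sparse graph can violate A3 and still be identified by $\GIN_d$. A particular graph can also need fewer moments than $K(d)$; with two observed variables and no cycle, the method of \citet{schkoda} uses one order less. The proof of Theorem~\ref{thm:lower} uses a cyclic graph and a special family of rank-faithful coefficients, so it leaves open the best order for almost all coefficients.

All results are at the population level, and we report no experiments. The polynomial running time covers the recovery of $A$, not the enumeration of the equivalence class. Finite-sample guarantees are a natural next step.

\section{Conclusion}

We characterized multi-way independent noise conditions in linear models with arbitrary latent structure and cycles. An expansion condition replaces the pure-children assumption and is the weakest sufficient condition preserved by adding edges. Under it, linear algebra recovers the mixing matrix from moments of optimal order.

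\appendix
\section*{Supplementary Material}
\section{Proofs}

We use the following classical results.

\medskip\noindent\textbf{Theorems of Marcinkiewicz and Cram\'er} \citep[see][]{klr}. If a characteristic function is the exponential of a polynomial near $0$, its law is Gaussian or degenerate. If a sum of independent random variables is Gaussian or degenerate, so is each summand.

\medskip\noindent\textbf{Matroid Partition Theorem} \citep{ef}. Let $r_1,\dots,r_k$ be the rank functions of matroids on a finite set $E$. Then $E$ can be partitioned into $E_1,\dots,E_k$, with $E_i$ independent in the $i$th matroid, if and only if $|S|\le\sum_ir_i(S)$ for all $S\subseteq E$.

\medskip\noindent\textbf{Matroid Intersection Theorem} \citep{edmonds}. The largest size of a set that is independent in each of two matroids on $E$ is $\min_{R\subseteq E}\,[r_1(R)+r_2(E\setminus R)]$.

\medskip We also need two auxiliary lemmas. The first is the standard finite-difference argument.

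\begin{lemma}\label{lem:ridge}
Let $f$ be a continuous function near $0\in\R$, and let $c\neq0$ be a vector. Suppose that $f(c\T t)=\sum_{i=1}^kg_i(t)$ for $t$ near $0$, where each $g_i$ is invariant under small translations along some $h_i$ with $c\T h_i\ne0$. Then $f$ is a polynomial near $0$.
\end{lemma}
\begin{proof}
Scale each $h_i$ so that $c\T h_i=1$. Taking successive differences along $sh_1,\dots,sh_k$ annihilates the right side. Hence the $k$th difference of $f$ with step $s$ vanishes on a fixed interval about $0$, for all small $s$. Every sufficiently narrow mollification of $f$ then has zero $k$th derivative on a fixed smaller interval. There, $f$ is a uniform limit of polynomials of degree less than $k$, and so is a polynomial.
\end{proof}

The second is the covering argument of \citet{eisenbud}. Write $r(S;x)$ for the dimension of the span of $x$ and $\{a_v:v\in S\}$.

\begin{lemma}\label{lem:cover}
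Suppose the columns of $A$ are nonzero. Let $Q\subseteq\V$ and $j\ge1$.
\begin{itemize}
\item[1.] If $x\ne0$ and $|S|\le j(r(S;x)-1)$ for all $S\subseteq Q$, then some product of $j$ linear forms vanishes at every $a_v$, $v\in Q$, but not at $x$.
\item[2.] If $|S|\le j(r(S)-1)+1$ for all nonempty $S\subseteq Q$, then for each $u\in Q$ some product of $j$ linear forms vanishes at every $a_v$, $v\in Q\setminus\{u\}$, but not at $a_u$. Hence the tensors $a_v^{\otimes j}$, $v\in Q$, are linearly independent.
\end{itemize}
\end{lemma}
\begin{proof}
The images of the columns in $\R^m/\R x$ have rank function $r(S;x)-1$. By matroid partition, $Q$ splits into $j$ sets whose columns are independent modulo $x$. None of these sets has $x$ in its span, so each is annihilated by a linear form that is nonzero at $x$. This proves Statement 1. For Statement 2, apply Statement 1 to $Q\setminus\{u\}$ and $x=a_u$, using the hypothesis for $S\cup\{u\}$.
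\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

Let $c_v$ be the vector with blocks $\Omega_1\T a_v,\dots,\Omega_d\T a_v$, and let $\varphi_v$ be the characteristic function of $\varepsilon_v$. Then $\varphi(t)=\prod_v\varphi_v(c_v\T t)$. Define $Df(t)=\sum_I(-1)^{|I|}f(t_I)$. The operator $D$ annihilates any function that does not depend on one of the blocks.

If block $j$ of $c_v$ is zero, then pairing $I$ with $I\triangle\{j\}$ shows that $v$ contributes the same factor to both sides of \eqref{eq:int}. The Gaussian terms together contribute $e^{g(t)}$ to $\varphi(t)$, where $g$ is a polynomial of degree at most two. For $d\ge3$ we have $Dg=0$. For $d=2$ we have $Dg=-t_1\T\Gamma t_2$, where $\Gamma$ is the matrix in 2). Characteristic functions do not vanish near $0$. So when 1) holds, \eqref{eq:int} is equivalent to 2).

It remains to derive 1) from \eqref{eq:int}. Suppose that all blocks of $c_u$ are nonzero for some $u\in\N$. Near $0$, let $\psi_v=\log\varphi_v$ with $\psi_v(0)=0$, and let $\psi(t)=\sum_v\psi_v(c_v\T t)$. Equation \eqref{eq:int} gives $D\psi=0$ near $0$. Thus $\psi(t)$ is a signed sum of the functions $\psi(t_I)$ over proper subsets $I$.

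Each such function is invariant along some $h$ that is supported on a block outside $I$ and has $c_u\T h\ne0$. If $c_v$ is not a multiple of $c_u$, then $\psi_v(c_v\T t)$ is also invariant along some $h$ with $c_u\T h\neq0$. For the remaining $v$, write $c_v=\lambda_vc_u$. By Lemma~\ref{lem:ridge}, the sum of $\psi_v(\lambda_vs)$ over these $v$ is a polynomial in $s$ near $0$. It is the log characteristic function of $\sum\lambda_v\varepsilon_v$, and $\lambda_u=1$. By the theorems of Marcinkiewicz and Cram\'er, $\varepsilon_u$ is Gaussian, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:graph}}

Pad each $\Omega_j$ with zero rows and apply Theorem~\ref{thm:alg}. Its condition 1) says that there is a partition $\N=N_1\cup\dots\cup N_d$ such that the columns of $\Omega_j$ lie in the left kernel $H_j$ of $A_{\Y_j,N_j}$. By A2,
\[
n_j:=\dim H_j=|\Y_j|-\rho(N_j,\Y_j).
\]
For $d\ge3$, suitable matrices exist exactly when $q_j\le n_j$ for all $j$. The Gaussian vertices can be assigned to parts arbitrarily, which proves this case.

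Let $d=2$, fix $(N_1,N_2)$, and put $E=\V\setminus\N$. We need subspaces of $H_1$ and $H_2$, of dimensions $q_1$ and $q_2$, on which the bilinear form
\[
\beta(\omega_1,\omega_2)=\sum_{v\in E}\mathrm{Var}(\varepsilon_v)\,(\omega_1\T A_{\Y_1,v})(\omega_2\T A_{\Y_2,v})
\]
vanishes. Let $s$ be its rank on $H_1\times H_2$. Such subspaces exist if and only if
\begin{equation}\label{eq:iso}
q_1\le n_1,\qquad q_2\le n_2,\qquad q_1+q_2\le n_1+n_2-s .
\end{equation}
Necessity holds because $s$ is at most the sum of the two codimensions. For sufficiency, choose a $q_1$-dimensional subspace of $H_1$ that contains, or is contained in, the left kernel of $\beta$. Its annihilator in $H_2$ has dimension $n_2-\max(0,q_1-n_1+s)\ge q_2$.

We now compute $s$. In bases of $H_1$ and $H_2$, the matrix of $\beta$ is $F_1\Delta F_2\T$. Here $\Delta$ is the diagonal matrix of Gaussian variances, and column $v$ of $F_j$ represents the functional $\omega\mapsto\omega\T A_{\Y_j,v}$ on $H_j$. The columns of $F_j$ indexed by $R\subseteq E$ have rank $\rho(N_j\cup R,\Y_j)-\rho(N_j,\Y_j)$.

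By the Cauchy--Binet formula, a $k\times k$ minor of $F_1\Delta F_2\T$ is a sum over the $k$-subsets $R$ of $E$. The term for $R$ is a minor of $F_1$ on the columns $R$, times a minor of $F_2$ on the columns $R$, times $\prod_{v\in R}\Delta_{vv}$. These monomials are distinct. So for generic variances, $s$ is the largest size of a set of columns that is independent in both $F_1$ and $F_2$. Matroid intersection gives
\[
n_1+n_2-s=|\Y_1|+|\Y_2|-\min_{R\subseteq E}\bigl[\rho(N_1\cup R,\Y_1)+\rho(N_2\cup(E\setminus R),\Y_2)\bigr].
\]
Thus \eqref{eq:iso} holds exactly when 1) and 2) hold for $P_1=N_1\cup R$ and $P_2=N_2\cup(E\setminus R)$, for some $R$. There are finitely many choices of sets and partitions, so one null set of variances covers all exceptions. \qed

\subsection{Proof of Corollary~\ref{cor:gin}}

By Theorem~\ref{thm:alg}, $\{\omega:\omega\T\Y\indep\Z\}$ is a subspace. For $1\le q\le|\Y|$, it has dimension at least $q$ exactly when $(\Y,\Z)$ satisfies $\GIN_2$ with dimensions $(q,|\Z|)$. In Theorem~\ref{thm:graph}, condition 1) for $j=2$ then says that $\N\cap\An(\Z)\subseteq P_1$. Condition 2) says that $\rho(P_1,\Y)+\rho(P_2,\Z)\le|\Y|-q$, which implies 1) for $j=1$. Since $\tau_\N\le|\Y|$, the dimension formula follows.

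Apply this formula to the Gaussian model with the same coefficients and variances. It shows that the left kernel of $\mathrm{Cov}(\Y,\Z)$ has dimension $|\Y|-\tau_\emptyset$. This kernel contains $\{\omega:\omega\T\Y\indep\Z\}$, and GIN says that the two spaces are equal and nonzero. \qed

\subsection{Proof of Lemma~\ref{lem:rank}}

Let $S\subseteq\V$ be nonempty, and let $C$ be a smallest set that meets all directed paths from $S$ to $\X$. By A2, $|C|=r(S)$. Let $T$ be the set of vertices reachable from $S$ by a directed path that avoids $C$. Then
\begin{equation}\label{eq:cut}
T\subseteq\bL,\qquad \partial T\subseteq C,\qquad S\subseteq T\cup C .
\end{equation}
If $T$ is nonempty, A3 gives
\[
|S|\le|T|+|C|\le(d-1)(|C|-1)-1+|C|=d\,(r(S)-1).
\]
If $T$ is empty, then $S\subseteq C$, so $r(S)=|S|$. For $|S|\ge2$ this again gives \eqref{eq:star}, because $d\ge2$. In both cases $r(S)\ge1$, so no column is zero. \qed

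\subsection{Proof of Theorem~\ref{thm:complete}}

By Theorem~\ref{thm:alg}, in any non-Gaussian model $\mathcal I_d$ consists of the tuples for which the polynomial $\prod_j\omega_j\T x$ vanishes at every column.

\medskip\noindent\emph{(A) implies (B).} Adding edges can only enlarge $\partial T$, so Lemma~\ref{lem:rank} applies to every model in (B). Fix such a model, and a competitor with the same $\mathcal I_d$.

Let $x\neq0$ be parallel to no $a_v$. Then $|S|\le d(r(S;x)-1)$ for all $S\subseteq\V$. This follows from \eqref{eq:star} if $|S|\ge2$, and from $r(S;x)=|S|+1$ if $|S|\le1$. Statement 1 of Lemma~\ref{lem:cover} gives a tuple in $\mathcal I_d$ whose product is nonzero at $x$. So $x$ is not a column of the competitor.

Conversely, suppose the competitor has no nonzero column parallel to some $a_u$. Statement 2 of Lemma~\ref{lem:cover} gives a product of $d$ forms that vanishes at all $a_v$ with $v\ne u$, but not at $a_u$. This product vanishes at every column of the competitor. The two models therefore have different sets $\mathcal I_d$, a contradiction.

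\medskip\noindent\emph{(B) implies (A).} Suppose a nonempty $T\subseteq\bL$ has $|T|\ge(d-1)(c-1)$, where $c=|\partial T|$. Add all edges from $T$ to $\partial T$, which leaves $\partial T$ unchanged. Take any rank-faithful non-Gaussian model on the new graph. We show that it is not identified. We may assume that its columns are nonzero and pairwise non-parallel, since otherwise this holds by definition.

Put $S=T\cup\partial T$, $H=\spn\{a_v:v\in S\}$ and $h=\dim H$. Every path from $S$ to $\X$ meets $\partial T$, so $h=\rho(\partial T,\X)\le c$. As the columns are nonzero, $c\ge1$. Hence $|S|\ge2$ and $h\ge2$.

We claim that the columns of every $S'\subseteq S$ with $|S'|=c$ span $H$. Otherwise, by A2, some $C$ with $|C|<h$ meets all paths from $S'$ to $\X$. Some $w\in\partial T$ has a path to $\X$ that avoids $C$. Every vertex of $T$ is a parent of $w$, so $S'\cap T\subseteq C$. Let
\[
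C'=(C\setminus T)\cup(\partial T\setminus S').
\]
Since $|\partial T\setminus S'|=|S'\cap T|$, we have $|C'|\le|C|<h$. So some path from $\partial T$ to $\X$ avoids $C'$. Consider the segment that begins at its last vertex in $\partial T$. This segment starts in $S'$. It contains no vertex of $T$, because a path can leave $T$ only through $\partial T$. It therefore avoids $C$, which is a contradiction. This proves the claim.

Now $|S|=|T|+c\ge d(c-1)+1$. For any tuple in $\mathcal I_d$, some $\omega_j$ thus annihilates $c$ columns indexed by $S$, and hence all of $H$. Choose a nonzero $x=\sum_{w\in\partial T}b_wa_w\in H$ that is parallel to no column. This is possible because $h\ge2$. Add a latent variable with non-Gaussian noise, no parents, and edges of weight $b_w$ to the vertices $w\in\partial T$. This appends the column $x$ to $A$ and leaves $\mathcal I_d$ unchanged. So the model is not identified. \qed

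\subsection{Proof of Proposition~\ref{prop:span}}

\emph{Statement 1.} Let $r_j(S)=\dim\spn\{a_v^{\otimes j}:v\in S\}$. We first show that
\begin{equation}\label{eq:frac}
r_j(S)\ge\frac jd\,|S|\qquad\text{for }1\le j\le d\text{ and }S\subseteq\V .
\end{equation}
Put $f(R)=j(r(R)-1)+1$, which is a submodular function. Let $Q\subseteq S$ be maximal such that $|R|\le f(R)$ for all nonempty $R\subseteq Q$. By Statement 2 of Lemma~\ref{lem:cover}, $r_j(S)\ge|Q|$.

Call a nonempty $R\subseteq Q$ \emph{tight} if $|R|=f(R)$. Singletons are tight. If two tight sets $R$ and $R'$ intersect, then
\[
f(R\cup R')\le f(R)+f(R')-f(R\cap R')\le|R\cup R'|,
\]
so their union is tight. Hence the maximal tight sets $Q_1,\dots,Q_s$ partition $Q$.

If $v\in S\setminus Q$, maximality gives a nonempty $R\subseteq Q$ with $|R|+1>f(R\cup\{v\})$. Then
\[
|R|\ge f(R\cup\{v\})\ge f(R)\ge|R|.
\]
So $R$ is tight and $a_v$ lies in the span of its columns. Thus $S$ is covered by the sets
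\[
S_i=\bigl\{v\in S:\ a_v\in\spn\{a_u:u\in Q_i\}\bigr\}.
\]
If $|S_i|\ge2$, then \eqref{eq:star} gives $|S_i|\le d(r(Q_i)-1)\le(d/j)|Q_i|$. The bound $|S_i|\le(d/j)|Q_i|$ also holds if $|S_i|=1$, since $j\le d$. Summing over $i$ proves \eqref{eq:frac}.

Since $J\le d$ and $1+\dots+J\ge d$, inequality \eqref{eq:frac} gives $\sum_{j=1}^Jr_j(S)\ge|S|$ for all $S$. By matroid partition, there is a partition $\V=E_1\cup\dots\cup E_J$ such that, for each $j$, the tensors $a_v^{\otimes j}$ with $v\in E_j$ are independent.

Let $F$ be the matrix whose column $v$ stacks $\kappa_{v,d+j}\,a_v^{\otimes j}$ for $j=1,\dots,J$. If $\kappa_{v,d+j}$ is the indicator of $v\in E_j$, then $F$ has full column rank. So $F$ has full column rank outside a proper algebraic set of cumulants. The tensors in Line 1 are $\sum_vF_{iv}\,a_v^{\otimes d}$, one for each row $i$ of $F$. When $F$ has full column rank, they span $W_d$.

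\medskip\noindent\emph{Statement 2.} With $\psi_v$ as in the proof of Theorem~\ref{thm:alg}, the derivative equals $\sum_v\psi_v^{(d)}(a_v\T t)\,a_v^{\otimes d}$. It suffices to show that no nonzero real vector $(\gamma_v)$ satisfies $\sum_v\gamma_v\psi_v^{(d)}(a_v\T t)=0$ on the ball. Suppose one does, with $\gamma_u\ne0$. The columns are pairwise non-parallel, so Lemma~\ref{lem:ridge} shows that $\psi_u^{(d)}$ is a polynomial near $0$. Then so is $\psi_u$, and $\varepsilon_u$ is Gaussian. This contradicts A1. \qed

\subsection{Proof of Proposition~\ref{prop:prolong}}

Independence follows from \eqref{eq:star} and Statement 2 of Lemma~\ref{lem:cover}. Every element of $W_{d+1}$ is symmetric and lies in $\R^m\otimes W_d$. Conversely, let $\sum_vy_v\otimes a_v^{\otimes d}$ be symmetric. Symmetry in the first two indices gives
\begin{equation}\label{eq:skew}
\sum_v(y_v\otimes a_v-a_v\otimes y_v)\otimes a_v^{\otimes(d-1)}=0 .
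\end{equation}
It suffices to show that $y_u\in\R a_u$ for every $u$. Suppose this fails for some $u$.

On $\V\setminus\{u\}$, take one copy of the matroid of the columns modulo $\spn(a_u,y_u)$, and $d-1$ copies of the matroid of the columns modulo $\R a_u$. For nonempty $S\subseteq\V\setminus\{u\}$, the sum of the $d$ ranks is at least
\[
d\,\bigl(r(S\cup\{u\})-1\bigr)-1\ge|S|,
\]
by \eqref{eq:star} for $S\cup\{u\}$. So there is a partition $\V\setminus\{u\}=E_1\cup\dots\cup E_d$ in which $E_1$ is independent modulo $\spn(a_u,y_u)$ and each other part is independent modulo $\R a_u$.

For $j\ge2$, choose $\omega_j$ that annihilates the columns in $E_j$ and has $\omega_j\T a_u=1$. Choose $\omega_1$ that annihilates the columns in $E_1\cup\{u\}$ and has $\omega_1\T y_u=1$. Contract the first index of \eqref{eq:skew} with $\omega_1$, and the last $d-1$ indices with $\omega_2,\dots,\omega_d$. This leaves
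\[
\sum_{v\in E_1\cup\{u\}}(\omega_1\T y_v)\Bigl(\prod_{j=2}^d\omega_j\T a_v\Bigr)a_v=0 .
\]
The coefficient of $a_u$ is $1$, but the columns in $E_1\cup\{u\}$ are independent. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

By Propositions~\ref{prop:span} and~\ref{prop:prolong}, $W=W_d$ and $W'=W_{d+1}$. We have $M_\xi\,a_v^{\otimes(d+1)}=(\xi\T a_v)\,a_v^{\otimes d}$. Almost surely all $\xi\T a_v$ are nonzero. Since the $a_v^{\otimes d}$ form a basis of $W$, the $a_v^{\otimes(d+1)}$ then form a basis of $W'$, and $M_\xi$ is invertible. In this basis $M_\xi^{-1}M_\eta$ is diagonal, with entries $\eta\T a_v/\xi\T a_v$. These are almost surely distinct, because the columns are pairwise non-parallel. So each eigenvector is a multiple of some $a_v^{\otimes(d+1)}$, and any nonzero vector obtained by fixing $d$ of its indices spans $\R a_v$. Apart from the eigendecomposition, all steps are Gaussian elimination or multiplication on matrices with $m^{O(d)}$ entries. \qed

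\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The models.} Let $m=J+2$ and $p=d(m-1)$. Take $m$ observed variables and $p-m=(d-1)(m-1)-1$ latent variables. Draw an edge from each variable to every observed variable other than itself. Every nonempty $T\subseteq\bL$ has $\partial T=\X$, so A3 holds.

Let $\nu(z)=(1,z,\dots,z^{m-1})\T$. For $0<x_1<\dots<x_p$ and independent centered non-Gaussian variables $\zeta_i$, put
\[
\X=\sum_{i=1}^p\nu(x_i)\,\zeta_i=M\zeta_{\le m}+M'\zeta_{>m}.
\]
The entries of $M^{-1}$ are the coefficients of Lagrange polynomials with positive roots, so they are nonzero. Let $\Delta$ be the diagonal part of $M^{-1}$. Then
\[
\X=(I-\Delta^{-1}M^{-1})\,\X+\Delta^{-1}M^{-1}M'\zeta_{>m}+\Delta^{-1}\zeta_{\le m}.
\]
This is a model on our graph, with $\bL=\zeta_{>m}$ and column directions $\R\nu(x_i)$. All minors of a Vandermonde matrix with distinct positive nodes are nonzero. Hence $\rank A_{\Y,P}=\min(|\Y|,|P|)=\rho(P,\Y)$, and A2 holds.

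Let $\kappa_{i,k}$ now denote the cumulants of $\zeta_i$, for $2\le k<K(d)$. For fixed $x$, they differ from the noise cumulants by nonzero scale factors. Their attainable values have nonempty interior, as one sees by adding small polynomials to a uniform density. The moments of $\X$ of order less than $K(d)$ are polynomial functions of the vector $\mu$ with entries
\[
\mu_{k,s}=\sum_{i=1}^p\kappa_{i,k}\,x_i^s,\qquad 2\le k\le d+J-1,\quad 0\le s\le k(m-1).
\]

\medskip\noindent\emph{A submersion.} We claim that the polynomial map $\Psi(x,\kappa)=(\mu,x_p)$ has a surjective differential almost everywhere. It suffices to find one such point. By minimality of $J$, we have $J(J-1)/2\le d-1$, and therefore
\[
\sum_{j=0}^{J-1}\bigl(j(m-1)+1\bigr)\le(d-1)(m-1)+J=p-1 .
\]
Choose disjoint sets $E_0,\dots,E_{J-1}\subseteq\{1,\dots,p-1\}$ with $|E_j|=j(m-1)+1$. Let $\kappa_{i,d+j}$ be the indicator of $i\in E_j$. Take any distinct $x_i$ and any values of the remaining $\kappa_{i,k}$.

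A linear relation among the differentials of the coordinates of $\Psi$ consists of a scalar $\gamma$ and polynomials $f_k$, of degree at most $k(m-1)$, such that
\[
\gamma x_p+\sum_{k}\sum_i\kappa_{i,k}f_k(x_i)
\]
has zero gradient at our point. The derivatives in $\kappa_{i,k}$ give $f_k(x_i)=0$ for all $i$ and $k$. Hence $f_k=0$ for $k<d$. Moreover $f_{d+j}=\pi g_j$, where $\pi(z)=\prod_i(z-x_i)$ and $\deg g_j\le j(m-1)$. For $i\in E_j$, the derivative in $x_i$ gives $\pi'(x_i)g_j(x_i)=0$. So $g_j$ has $j(m-1)+1$ roots and is zero. The derivative in $x_p$ then gives $\gamma=0$. This proves the claim.

\medskip\noindent\emph{Failure of every method.} Consider a measurable function that assigns to each $\mu$ a finite set of lines. Let $\mathcal E$ be the set of pairs $(\mu,z)$ such that $\R\nu(z)$ is one of the lines assigned to $\mu$. Each $\mu$ admits finitely many $z$, so $\mathcal E$ is a null set. Since $\Psi$ is a submersion almost everywhere, $\Psi^{-1}(\mathcal E)$ is also null. It contains every $(x,\kappa)$ at which the function returns the column directions. By Fubini's theorem, for almost every $x$ the function fails for almost every $\kappa$. \qed

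\subsection{Proof of Proposition~\ref{prop:linglam}}

In a LiNGLaM, each $T\subseteq\bL$ has at least $2|T|$ observed children, and $a_{X_i}=e_i$. Given a nonempty $S\subseteq\V$, take $C$ and $T$ as in \eqref{eq:cut}. If $T$ is empty, then $r(S)=|S|$. If $|T|\le|C|-2$, then $|S|\le2(r(S)-1)$. In the remaining case, $|T|\ge|C|-1\ge2|T|-1$. Then $T$ is a single latent variable $L$, and $C=\partial T=\{X_i,X_j\}$ is its set of children.

It follows that the columns are nonzero, and that \eqref{eq:star} holds with $d=2$ except for such triples $S=\{L,X_i,X_j\}$. The columns of such a triple span the plane $\spn(e_i,e_j)$.

Suppose $x$ lies on none of the lines and planes in the statement. Each exceptional triple has $r(S;x)=3$, so $|S|\le2(r(S;x)-1)$ holds for all $S$. By Lemma~\ref{lem:cover} and Theorem~\ref{thm:alg}, $x\notin\mathcal Z_2$.

Conversely, the column directions lie in $\mathcal Z_2$. For any pair in $\mathcal I_2$ and any exceptional triple, one of the two forms annihilates two of the three columns. These two are not parallel, so the form annihilates the whole plane. Hence the plane lies in $\mathcal Z_2$. \qed

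\end{document}
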